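# The Exact Iteration Complexity of Constant-Step Dual Smoothing for Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex regression fits a convex function to $N$ observations in $\mathbb R^n$ by least squares. The P-APG method of Aybat and Wang penalizes the subgradients, splits the observations into blocks, and applies accelerated gradient ascent to the multipliers of the constraints between blocks. We determine the worst-case complexity of its constant-step version. Suppose the locations, the residuals and the mean squared subgradient of the fit are bounded. For small $\epsilon$ and $N\ge72$, the number of iterations after which the mean squared distance to the least squares fit stays below $\epsilon$ is, in the worst case, of order
$$\epsilon^{-1}\min\{\sqrt N,\ \epsilon^{-n/4}\},$$
with constants depending only on $n$. One instance attains this order for every regularization parameter in $(0,1]$ and every split into two or more equal blocks of consecutive observations. For uniform random locations and Gaussian noise, we also prove a weaker trade-off between block size and iteration count that covers restarts and continuation.

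## 1 Introduction

In *convex regression* (CR) one observes pairs $(x_\ell,\bar y_\ell)\in\mathbb R^n\times\mathbb R$ with
$$\bar y_\ell=f_0(x_\ell)+\varepsilon_\ell,\qquad \ell=1,\dots,N,\tag{1}$$
and estimates the convex function $f_0$. The problem goes back to the estimation of production functions [7]. The least squares estimator is consistent [9, 14], and its fitted values $y^*$ solve the quadratic program (QP)
$$\min_{y,\xi}\Big\{\frac1{2N}\sum_\ell(y_\ell-\bar y_\ell)^2:\ y_{\ell'}-y_\ell-\xi_\ell^\top(x_{\ell'}-x_\ell)\ge0\ \text{ for all }\ell\ne\ell'\Big\}.\tag{2}$$

To cope with the $N(N-1)$ constraints, Aybat and Wang [1] proposed the parallel accelerated proximal gradient method (P-APG). It penalizes $\xi$ with a weight $\gamma$, solves small QPs on $K$ blocks of $\bar N$ observations, and dualizes the other constraints. They proved that $O(1/\epsilon)$ iterations give squared error $\epsilon$. The constant grows with $N$ and with the inverse of the least squared distance between locations in different blocks. They also raised the question of how memory trades against convergence speed.

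Other methods for (2) include ADMM [11] and augmented Lagrangian methods [10]. Chen and Mazumder [4] proved linear convergence on the regularized dual, at a rate that depends on the locations. Siahkamari et al. [16] obtained $O(N\sqrt n/\epsilon)$ ADMM iterations for a variant with a Lipschitz penalty. Senapati and Blanchet [15] studied the statistical effect of dropping constraints. Lower bounds are known for general affinely constrained problems [13], but their hard instances are not of the form (2). We know of no earlier bound for P-APG that is uniform over the locations, and of no lower bound for it on CR instances.

In this paper we determine how far the analysis in [1] can be improved. As in that analysis, the step size is constant and the block QPs are solved exactly.

- For bounded locations, residuals and mean squared subgradient, $O(\epsilon^{-1}\min\{\sqrt N,\epsilon^{-n/4}\})$ iterations give mean squared error $\epsilon$ (Theorem 2). The proof rests on a sharp error bound for the normalized infeasibility, which [1] uses in its stopping rule (Theorem 1).
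- For small $\epsilon$ and $N\ge72$, this order is necessary for the error to stay below $\epsilon$, even if $\gamma\in(0,1]$ is tuned to the instance (Theorem 3). With high probability, shuffling the observations does not help when $\bar N\ll\min\{N,\epsilon^{-n/2}\}$.
- For uniform random locations and Gaussian noise, allow any momentum in $[0,1]$ and any nonincreasing schedule for $\gamma\le1$. Reaching a nearly optimal dual point with $\gamma\le\epsilon$ and mean squared estimation error $\epsilon$ in $k$ iterations then requires $\bar N+k^2\ge\frac1{100}(576\epsilon)^{-n/4}$ (Theorem 4).

Several ideas come from earlier work. Grouping observations by $x_\ell+\xi_\ell$ is Minty's parametrization [12]. It was used for max-affine approximation in [2] and for regularized optimal transport in [6]. Chizat [5] obtained sharp dimension-dependent rates for gradient methods over measures by comparing the iterates with smoothed solutions. His results concern objective values and assume a regularity that the dual of (2) lacks. The piecewise affine fit in our hard instance is suggested by the statistical lower bound of Kur et al. [8].

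**Notations.** The Euclidean norm is $|\cdot|$, and $a_+=\max\{a,0\}$. Inner products are averages:
$$\langle y,y'\rangle=\frac1N\sum_\ell y_\ell y'_\ell,\qquad \langle\xi,\xi'\rangle=\frac1N\sum_\ell\xi_\ell^\top\xi'_\ell,\qquad\langle\Theta,\Theta'\rangle=\frac1{N^2}\sum_{\ell\ne\ell'}\Theta_{\ell\ell'}\Theta'_{\ell\ell'}.$$
The induced norms and operator norms are written $\|\cdot\|$, and $\|y\|_1=\frac1N\sum_\ell|y_\ell|$. For a set $W$ of pairs, $\Theta(W)=N^{-2}\sum_{(\ell,\ell')\in W}\Theta_{\ell\ell'}$, so that $\Theta(W)\le\|\Theta\|\sqrt{|W|}/N$. We write $\eta=(y,\xi)$. A function $f$ is identified with the vector $(f(x_\ell))_\ell$, and $\eta_f=(f(x_\ell),\nabla f(x_\ell))_\ell$.

## 2 Methodology

**Assumption 1.** All locations satisfy $|x_\ell|\le1$. We have $N=K\bar N$ with $K\ge2$, and each block consists of $\bar N$ consecutive indices. The algorithm uses $\gamma\in(0,1]$.

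Write the constraints of (2) as $A\eta=A_1y+A_2\xi\ge0$. The adjoint maps are
$$(A_1^*\Theta)_\ell=\frac1N\sum_{\ell'}(\Theta_{\ell'\ell}-\Theta_{\ell\ell'}),\qquad (A_2^*\Theta)_\ell=\frac1N\sum_{\ell'}\Theta_{\ell\ell'}(x_\ell-x_{\ell'}).$$
We think of $\Theta_{\ell\ell'}$ as mass sent from $\ell$ to $\ell'$. Then $A_1^*\Theta$ is the net inflow, and $A_2^*\Theta=0$ says that the mass sent from each $\ell$ has barycenter $x_\ell$.

Let $\xi^*$ be the optimal $\xi$ of least norm in (2). The regularized problem is
$$p_\gamma^*=\min\{r_\gamma(\eta):A\eta\ge0\},\qquad r_\gamma(\eta)=\tfrac12\|y-\bar y\|^2+\tfrac\gamma2\|\xi\|^2.\tag{3}$$
Its fitted values are denoted by $y_\gamma^*$, and $p_0^*$ is the value of (2).

### 2.1 Separability and the P-APG Algorithm

A pair $(\ell,\ell')$ is a *cross pair* if its indices lie in different blocks. Let $C\eta$ be $A\eta$ with all other entries set to zero, and let $Q$ be the cone defined by the constraints within blocks. Arrays written $\theta$ are supported on cross pairs. The partial dual function is
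$$g_\gamma(\theta)=\min_{\eta\in Q}\{r_\gamma(\eta)-\langle\theta,C\eta\rangle\}.\tag{4}$$
If $\eta_\gamma(\theta)$ denotes the minimizer, then $\nabla g_\gamma(\theta)=-C\eta_\gamma(\theta)$. This gradient has Lipschitz constant $L_\gamma=\|C\|^2/\gamma$.

P-APG starts from $\tilde\theta^1=\theta^0=0$ and $t_1=1$, and iterates
$$\begin{aligned}\theta^k&=\big(\tilde\theta^k+L_\gamma^{-1}\nabla g_\gamma(\tilde\theta^k)\big)_+,\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\\ \tilde\theta^{k+1}&=\theta^k+\frac{t_k-1}{t_{k+1}}(\theta^k-\theta^{k-1}).\end{aligned}\tag{5}$$
As in [1, Theorem 2], its output is $(y^k,\xi^k)=\eta_\gamma(\theta^k)$. Our normalization multiplies the dual iterates of [1] by $N$ and leaves the primal iterates unchanged.

We have $\|A_1y\|^2\le2\|y\|^2$ and $\|A_2\xi\|^2\le4\|\xi\|^2$. If $y$ has mean zero and is constant on each block, then $\|C(y,0)\|^2=2\|y\|^2$. Hence
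$$2\le\|C\|^2\le6.\tag{6}$$

The next two lemmas collect standard facts in the form we need.

**Lemma 1.** *Let $\theta\ge0$ and $(y,\xi)=\eta_\gamma(\theta)$. There is $\Theta\ge0$, equal to $\theta$ on cross pairs, such that for all $\eta'$ and all index sets $S$,*
$$y-\bar y=A_1^*\Theta,\qquad\gamma\xi=A_2^*\Theta,\tag{7}$$
$$r_\gamma(\eta')-\langle\Theta,A\eta'\rangle=g_\gamma(\theta)+\tfrac12\|y'-y\|^2+\tfrac\gamma2\|\xi'-\xi\|^2,\tag{8}$$
$$\Theta(S\times S^c)\ge\frac1N\sum_{\ell\in S}(\bar y_\ell-y_\ell).\tag{9}$$

*Proof.* Complete $\theta$ with optimal multipliers for the constraints in (4). Stationarity is (7). The left side of (8) is a quadratic in $\eta'$ that is stationary at $(y,\xi)$. Its value there is $g_\gamma(\theta)$ by complementary slackness. By (7), the right side of (9) equals $\Theta(S\times S^c)-\Theta(S^c\times S)$. ∎

We call $\Theta$ a *completion* of $\theta$. As in [1, Theorem 1], it follows that
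$$\|y-y'\|^2\le2\big(r_\gamma(\eta')-g_\gamma(\theta)\big)\qquad\text{whenever }A\eta'\ge0.\tag{10}$$
In the other direction, let $\theta$ be the restriction of any $\Theta\ge0$ to cross pairs. Then $\|\theta\|\le\|\Theta\|$. The omitted terms of $\langle\Theta,A\eta\rangle$ are nonnegative on $Q$, so
$$g_\gamma(\theta)\ge\bar g_\gamma(\Theta):=\inf_\eta\{r_\gamma(\eta)-\langle\Theta,A\eta\rangle\}.\tag{11}$$

We also use [3, Lemma 2.3]. It states that if $\theta^+=(\tilde\theta+L_\gamma^{-1}\nabla g_\gamma(\tilde\theta))_+$, then for all $\theta\ge0$,
$$\frac2{L_\gamma}\big(g_\gamma(\theta)-g_\gamma(\theta^+)\big)\le\|\tilde\theta-\theta\|^2-\|\theta^+-\theta\|^2.\tag{12}$$

**Lemma 2.** *Let $\rho_k=t_k^2/L_\gamma$. Then $\gamma k^2/24\le\rho_k\le\gamma k^2/2$ and $\rho_k\le\rho_{k+1}\le4\rho_k$. For every $\theta\ge0$,*
$$g_\gamma(\theta^k)\ge g_\gamma(\theta)-\frac{\|\theta\|^2}{2\rho_k},\tag{13}$$
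$$\|\theta^k-\theta\|^2\le\|\theta\|^2+2\rho_k\big(p_\gamma^*-g_\gamma(\theta)\big).\tag{14}$$
*Moreover, $y^k\to y_\gamma^*$.*

*Proof.* The bounds on $\rho_k$ follow from (6), $k/2\le t_k\le k$ and $t_k\le t_{k+1}\le2t_k$.

Put $t_0=0$, $\pi^0=0$ and $\pi^k=t_k\theta^k-(t_k-1)\theta^{k-1}$. Then $t_k\tilde\theta^k-(t_k-1)\theta^{k-1}=\pi^{k-1}$. Apply (12) at the point $(1-1/t_k)\theta^{k-1}+\theta/t_k$ and multiply by $t_k^2$. Use concavity and $t_k^2-t_k=t_{k-1}^2$, and sum over the iterations. This gives
$$2\rho_k\big(g_\gamma(\theta)-g_\gamma(\theta^k)\big)+\|\pi^k-\theta\|^2\le\|\theta\|^2,$$
which implies (13). By weak duality it also implies (14) with any of $\pi^1,\dots,\pi^k$ in place of $\theta^k$. Since $\theta^k$ is a convex combination of these points, (14) follows.

Finally, take an optimal $\theta$ in (13) and the solution of (3) in (10). ∎

### 2.2 An Error Bound for the Normalized Infeasibility

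For any $\eta=(y,\xi)$, define
$$V(\eta)=\|(-A\eta)_+\|,\qquad \operatorname{dist}(y)=\inf\{\|y-f\|_1:\ f:\mathbb R^n\to\mathbb R\text{ convex}\}.$$
Up to the factor $\sqrt{1-1/N}$, $V$ is the normalized infeasibility reported in [1].

**Lemma 3.** *Partition the indices into $M$ nonempty cells $P$, and put*
$$\omega=\frac1N\sum_P\frac1{|P|}\sum_{\ell,\ell'\in P}\big((\xi_\ell-\xi_{\ell'})^\top(x_\ell-x_{\ell'})\big)_+ .$$
*Then $\operatorname{dist}(y)\le\omega+2\sqrt M\,V(\eta)$.*

*Proof.* Let $D=A\eta$, with $D_{\ell\ell}=0$, and let $v=(-D)_+$. For $\ell\in P$ define $s_\ell\ge0$ by $4|P|s_\ell^2=\sum_{\ell'=1}^Nv_{\ell\ell'}^2$. Since $(a-s)_+\le a^2/(4s)$ for $s>0$,
$$\sum_{\ell'=1}^N(v_{\ell\ell'}-s_\ell)_+\le|P|s_\ell.$$
This also holds when $s_\ell=0$.

Choose an index $\ell_P$ uniformly at random from each cell, and set
$$f(x)=\max_P\{y_{\ell_P}+\xi_{\ell_P}^\top(x-x_{\ell_P})-s_{\ell_P}\}.$$
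At $x_{\ell'}$, the piece belonging to $P$ equals $y_{\ell'}-D_{\ell_P\ell'}-s_{\ell_P}$. Therefore
$$\sum_{\ell'}(f(x_{\ell'})-y_{\ell'})_+\le\sum_P|P|s_{\ell_P}.$$
We also have $D_{\ell\ell'}+D_{\ell'\ell}=(\xi_\ell-\xi_{\ell'})^\top(x_\ell-x_{\ell'})$. So for $\ell'\in P$,
$$(y_{\ell'}-f(x_{\ell'}))_+\le\big((\xi_{\ell_P}-\xi_{\ell'})^\top(x_{\ell_P}-x_{\ell'})\big)_++v_{\ell'\ell_P}+s_{\ell_P}.$$
Adding these bounds and taking expectations gives
$$\mathbb E\|y-f\|_1\le\omega+\frac1N\sum_P\Big(2\sum_{\ell\in P}s_\ell+\frac1{|P|}\sum_{\ell,\ell'\in P}v_{\ell\ell'}\Big).$$
By Cauchy–Schwarz, each of the two terms in parentheses is at most $(\sum_{\ell\in P}\sum_{\ell'=1}^Nv_{\ell\ell'}^2)^{1/2}$. The sum of these quantities over $P$ is at most $\sqrt M\,NV(\eta)$. ∎

**Theorem 1.** *Let the locations lie in the unit ball. For every $\eta$ and every integer $d\ge0$,*
$$\operatorname{dist}(y)\le2\sqrt N\,V(\eta)\qquad\text{and}\qquad\operatorname{dist}(y)\le72n\,4^{-d}\|\xi\|+3\cdot2^{dn/2}V(\eta).$$

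*Proof.* For the first bound, use singleton cells in Lemma 3. For the second, let $\Gamma=\|\xi\|$. If $\Gamma=0$, use a single cell.

Otherwise, give $\ell$ level $0$ if $|\xi_\ell|\le\Gamma$, and level $j\ge1$ if $4^{j-1}\Gamma<|\xi_\ell|\le4^j\Gamma$. For each $j\le d$, divide $[-2,2]^n$ into $2^{(d-j)n}$ equal cubes. Group the indices of level $j$ by the cube that contains $x_\ell+\xi_\ell/(4^j\Gamma)$. Since $a^\top b\le|a+b|^2/4$, two indices in such a cell satisfy
$$(\xi_\ell-\xi_{\ell'})^\top(x_\ell-x_{\ell'})\le4n\Gamma\,16^j4^{-d}\le4n\Gamma\,4^{-d}\big(1+16|\xi_\ell|^2/\Gamma^2\big).$$
These cells therefore contribute at most $68n\Gamma4^{-d}$ to $\omega$.

Put all indices of level greater than $d$ in one further cell $P$. There the same product is at most $2(|\xi_\ell|+|\xi_{\ell'}|)$. So $P$ contributes at most $\frac4N\sum_{\ell\in P}|\xi_\ell|\le4\Gamma4^{-d}$.

The number of cells is at most $1+\sum_{i=0}^d2^{in}\le2^{dn+1}$, and Lemma 3 gives the claim. ∎

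**Remark 1.** If $\|\xi\|\le1$ and $V\le1$, optimizing $d$ gives $\operatorname{dist}(y)\le300n\,V^{4/(n+4)}$. Both this exponent and the factor $\sqrt N$ are sharp.

To see this, place two observations at each of $M$ points of a cubic grid with spacing $h\asymp M^{-1/n}$. Give them the values $|x|^2/2\pm h^2/4$ and the subgradient $x$. Exactly $M$ constraints are violated, each by $h^2/2$. Hence $\operatorname{dist}(y)=h^2/4=\sqrt M\,V\asymp V^{4/(n+4)}$.

### 2.3 Iteration Complexity of P-APG

**Definition 1.** An instance with locations in the unit ball is *normalized* if $\max_\ell|\bar y_\ell-y_\ell^*|\le1$ and $\|\xi^*\|\le1$. Let $T(\epsilon,\gamma)$ be the least $T\ge1$ such that $\|y^k-y^*\|^2\le\epsilon$ for all $k\ge T$. It is $\infty$ if there is no such $T$.

Any instance can be normalized by rescaling the locations and the responses.

**Theorem 2.** *Under Assumption 1, let $\sigma=\max_\ell|\bar y_\ell-y_\ell^*|$. For all $k\ge1$,*
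$$\|y^k-y^*\|^2\le\gamma\|\xi^*\|^2+\frac{\sigma^2}\gamma\min\Big\{\frac{10\sqrt N}k,\ \frac{300n}{k^{4/(n+4)}}\Big\}^2.$$
*In particular, for a normalized instance and $0<\epsilon\le1$,*
$$T(\epsilon,\epsilon/2)\le\Big\lceil\min\big\{20\sqrt N/\epsilon,\ (600n/\epsilon)^{1+n/4}\big\}\Big\rceil.$$

*Proof.* Write either bound of Theorem 1 as $\operatorname{dist}(y)\le a\|\xi\|+bV(\eta)$. The vector $y^*$ is the projection of $\bar y$ onto a convex cone. So $\langle\bar y-y^*,y^*\rangle=0$, and $\langle\bar y-y^*,f\rangle\le0$ for every convex $f$. Consequently
$$\tfrac12\|y-\bar y\|^2\ge p_0^*-\langle\bar y-y^*,y\rangle\ge p_0^*-\sigma\operatorname{dist}(y).$$
Completing two squares, we get for every $\eta$
$$r_\gamma(\eta)+\frac{\rho_k}2V(\eta)^2\ge p_0^*-\frac{\sigma^2a^2}{2\gamma}-\frac{\sigma^2b^2}{2\rho_k}.\tag{15}$$

Let $\hat\eta$ minimize the left side of (15), and put $\Theta=\rho_k(-A\hat\eta)_+$. By stationarity, $\hat\eta$ attains the infimum in (11). Thus
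$$\bar g_\gamma(\Theta)-\frac{\|\Theta\|^2}{2\rho_k}=r_\gamma(\hat\eta)+\frac{\rho_k}2V(\hat\eta)^2.$$
By (11) and (13), $g_\gamma(\theta^k)$ is at least the right side of (15). Now (10) with $\eta'=(y^*,\xi^*)$ gives
$$\|y^k-y^*\|^2\le\gamma\|\xi^*\|^2+\frac{\sigma^2}\gamma\Big(a^2+\frac{24b^2}{k^2}\Big).$$

For $(a,b)=(0,2\sqrt N)$, the last factor is $96N/k^2$. For the second bound of Theorem 1, take the largest $d$ with $2^{d(n+4)}\le k^2$. The factor is then at most $(288^2n^2+216)k^{-8/(n+4)}$. ∎

### 2.4 A Matching Lower Bound

**Theorem 3.** *For every $n\ge1$ there are $c_n,\epsilon_n>0$ with the following property. Let $N\ge72$, $0<\epsilon\le\epsilon_n$ and $M_0=\min\{N,\epsilon^{-n/2}\}$. There is a normalized instance with $N$ distinct locations in $\mathbb R^n$ such that, for every factorization $N=K\bar N$ with $K\ge2$,*
$$T(\epsilon,\gamma)\ge c_n\frac{\sqrt{M_0}}\epsilon\qquad\text{for all }\gamma\in(0,1].\tag{16}$$
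*If the observations are first put in uniformly random order, then for each such factorization (16) holds with probability at least $1-\bar N/(c_nM_0)$.*

The instance has an optimal multiplier that joins only observations at the same site. It also has a nearly optimal multiplier of smaller norm that joins only different sites. By (14), P-APG keeps mass on pairs of different sites for a long time, and this mass bends the fit. A separate part of the instance forces $\gamma$ to be small. We work with repeated locations first and separate them at the end.

**Parameters.** Put $\lambda=2000\sqrt\epsilon$ and $\Lambda=2^{15}$. Choose integers $m,J,F$ that maximize $M=mJF^{n-1}$ subject to
$$3\le m\le(2\lambda)^{-1/2},\quad 1\le J\le(128\Lambda\lambda)^{-1/2},\quad1\le F\le(8n\Lambda\lambda^2)^{-1/2},\quad M\le N/24.\tag{17}$$
We take $\epsilon_n$ so small that $(3,1,1)$ is admissible. In particular, $\lambda\le2^{-22}$.

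Raising one of the integers by one multiplies $M$ by at most $2^n$. Hence either $M>2^{-n}N/24$, or each integer that affects $M$ takes its largest allowed value. In both cases $M\ge c_n'M_0$ for some $c_n'>0$. Set
$$R=2\Big\lfloor\frac N{24M}\Big\rfloor,\qquad\mu=\frac{MR}N\in\Big(\frac1{24},\frac1{12}\Big],\qquad w=\frac1{8J},\qquad h=\lambda mw.$$
By (17), $(m+1)h\le w$.

**Locations.** Write $x=(u,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $Z=(2F\sqrt n)^{-1}\{1,\dots,F\}^{n-1}$, which is a single point if $n=1$. The intervals $I_j=[4wj,4w(j+1)]$, $0\le j<J$, tile $[0,1/2]$. The interior of $I_j$ contains the points
$$u_{j,i}=4wj+\tfrac32w+ih\ \ (0\le i\le m+1),\qquad u_{j,-1}=u_{j,0}-w,\qquad u_{j,m+2}=u_{j,m+1}+w.$$
For each $j$ and each $z\in Z$, the *sites* $(u_{j,i},z)$ form a *chain*. In every chain we place the following observations.

- Site $i\in\{1,\dots,m\}$ has a group $S_i$ of $R$ *sources* and a group $G_i$ of $R$ *sinks*.
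- Site $i\in\{-1,0,m+1,m+2\}$ has a group $G_i$ of $mR$ further observations.

This uses $6MR\le N/2$ observations. Divide the rest into two groups $U$ and $U'$, each of size at least $N/5$. Place them at the sites $(-\frac12,0)$ and $(-\frac12+\lambda,0)$, respectively. All locations satisfy $|x|^2\le1/2$.

**Responses.** Define
$$\psi(u)=\frac{2\Lambda\lambda^2}h\sum_{j=0}^{J-1}\sum_{i=0}^m\Big(u-u_{j,i}-\frac h2\Big)_+ .$$
Let $\bar\psi$ be the convex function obtained by replacing $\psi$ with its chord on each $I_j$. Put
$$q(u,z)=\tfrac14\big(u+\tfrac12\big)+\psi(u)+\tfrac12|z|^2,\qquad f(u,z)=\tfrac14\big(u+\tfrac12\big)+\bar\psi(u)+\tfrac12|z|^2.$$
The response $\bar y$ is $f+1$ at sources, $f-1$ at sinks, and $f$ elsewhere.

**Lemma 4.** *The instance is normalized, $y^*=f$, and $|\nabla f|,|\nabla q|\le1$ at every site. Furthermore:*

*(a) $\|q-f\|\le4\Lambda\lambda$ and $\langle\bar y-f,q-f\rangle=0$.*

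*(b) $(A\eta_q)_{\ell\ell'}\ge\Lambda\lambda^2$ whenever $\ell$ is a source and $\ell'$ is at another site.*

*(c) There are $\Theta^*,\Theta'\ge0$ such that $\Theta'$ vanishes on pairs at the same site and, for every $\gamma$,*
$$\|\Theta^*\|^2=M,\qquad\bar g_\gamma(\Theta^*)=p_0^*,\qquad\|\Theta'\|^2<M/2,\qquad\bar g_\gamma(\Theta')\ge p_0^*-\lambda^2/2.$$

*Proof.* Across $I_j$, the slope of $\psi$ rises by $2\Lambda\lambda^2(m+1)/h\le4\Lambda\lambda/w$. Its total rise is at most $32\Lambda\lambda J^2\le1/4$. Together with $|z|\le1/2$, this bounds the gradients.

A convex function differs from its chord by at most a quarter of the length of the interval times the rise in slope. So $|q-f|\le4\Lambda\lambda$. The vector $\bar y-f$ sums to zero at each site, which completes (a).

For (b), suppose first that the two sites differ in $u$. They then differ by at least $h$, and the kink of $\psi$ at distance $h/2$ from the source contributes at least $\Lambda\lambda^2$. Otherwise they have distinct coordinates $z,z'\in Z$, and $\frac12|z-z'|^2\ge1/(8nF^2)\ge\Lambda\lambda^2$.

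For (c), let $[G\to G']$ be the array equal to $N^2/(|G||G'|)$ on $G\times G'$ and zero elsewhere. Its squared norm is $N^2/(|G||G'|)$. Its image under $A_1^*$ is $-N/|G|$ on $G$ and $N/|G'|$ on $G'$. Define
$$\Theta^*=\frac RN\sum_{\text{chains}}\sum_{i=1}^m[S_i\to G_i],$$
$$\begin{aligned}\Theta'=\frac R{2N}\sum_{\text{chains}}\Big(&\sum_{i=1}^m\big([S_i\to G_{i-1}]+[S_i\to G_{i+1}]\big)+[G_0\to G_1]+[G_{m+1}\to G_m]\\&+\lambda m[G_0\to G_{-1}]+\lambda m[G_{m+1}\to G_{m+2}]\Big).\end{aligned}$$
There are $M/m$ chains. Hence $\|\Theta^*\|^2=M$ and, since $m\ge3$,
$$\|\Theta'\|^2=\frac M{4m}\Big(2m-2+\frac4m+2\lambda^2\Big)<\frac M2 .$$

Both arrays satisfy $A_2^*\Theta=0$, where for $G_0$ and $G_{m+1}$ we use $\lambda mw=h$. Both satisfy $\langle\Theta,A\eta_f\rangle=0$, because $f$ is affine along each chain. For such an array and any $\gamma\ge0$, completing the square gives
$$\bar g_\gamma(\Theta)=\tfrac12\|f-\bar y\|^2-\tfrac12\|A_1^*\Theta-(f-\bar y)\|^2.$$

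We have $A_1^*\Theta^*=f-\bar y$. Weak duality at $\gamma=0$ then shows that $\eta_f$ solves (2), so the instance is normalized. Finally, $A_1^*\Theta'-(f-\bar y)$ equals $-\lambda/2$ on $G_0\cup G_{m+1}$, equals $\lambda/2$ on $G_{-1}\cup G_{m+2}$, and vanishes elsewhere. ∎

Call a source *good* if its block contains no sink from the same site.

**Lemma 5.** *If $\gamma\le\lambda^2$ and at least $7/8$ of the sources are good, then $T(\epsilon,\gamma)>\sqrt M/(8\lambda^2)$.*

*Proof.* By Lemma 2, some $k$ satisfies
$$\frac M{128\lambda^2}\le\rho_k\le\frac M{32\lambda^2}.$$
For this $k$ we have $k\ge\sqrt{2\rho_k/\gamma}\ge\sqrt M/(8\lambda^2)$. It suffices to show that $E=\|y^k-f\|$ exceeds $\sqrt\epsilon$.

Let $\theta'$ be the restriction of $\Theta'$ to cross pairs. We have $p_\gamma^*\le r_\gamma(\eta_f)\le p_0^*+\lambda^2/2$. So (11), (14) and Lemma 4(c) give
$$\|\theta^k-\theta'\|^2\le\frac M2+2\rho_k\lambda^2\le\frac{9M}{16}.\tag{18}$$
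Applying (11) and (13) with $\Theta^*$ gives
$$p_0^*-g_\gamma(\theta^k)\le\frac M{2\rho_k}\le64\lambda^2.\tag{19}$$

Let $\Theta$ be a completion of $\theta^k$, and let $S$ be the set of good sources. Let $W$ consist of the pairs in $S\times S^c$ whose two indices are at the same site. If $(\ell,\ell')\in W$, the block of $\ell'$ contains a sink from that site and the block of $\ell$ does not. Thus $W$ consists of cross pairs.

A site with $R-a$ good sources contributes $(R-a)(R+a)\le R^2$ pairs to $W$. Since $\theta'$ vanishes on $W$, (18) yields
$$\Theta(W)=(\theta^k-\theta')(W)\le\frac34\sqrt M\cdot\frac{\sqrt{MR^2}}N=\frac34\mu.$$
On the other hand, (9) gives $\Theta(S\times S^c)\ge\frac78\mu-E$. So mass at least $\mu/8-E$ is sent from sources to other sites. By Lemma 4(b) and $A\eta_q\ge0$,
$$\langle\Theta,A\eta_q\rangle\ge\Lambda\lambda^2\Big(\frac1{192}-E\Big).\tag{20}$$

Lemma 4 also gives $r_\gamma(\eta_q)\le p_0^*+\frac12\|q-f\|^2+\gamma/2$. Using (8) with $\eta'=\eta_q$, and then (19), we obtain
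$$\begin{aligned}\langle\Theta,A\eta_q\rangle&\le p_0^*-g_\gamma(\theta^k)+\frac\gamma2+\frac12\|q-f\|^2-\frac12\|q-y^k\|^2\\&\le65\lambda^2+\|q-f\|E\ \le\ 65\lambda^2+4\Lambda\lambda E.\end{aligned}$$
Combine this with (20) and divide by $\Lambda\lambda^2$. Since $65/\Lambda<1/384$ and $\lambda\le1$, we get $1/384\le5E/\lambda$. Thus $E\ge\lambda/1920>\sqrt\epsilon$. ∎

**Lemma 6.** *If $\gamma\ge\lambda^2$, then $\|y_\gamma^*-y^*\|>\sqrt\epsilon$. Hence $T(\epsilon,\gamma)=\infty$.*

*Proof.* Let $(y,\xi)$ solve (3), put $e=y-f$, and suppose that $\|e\|\le\lambda/2000$. Then fewer than $N/30$ indices have $|e_\ell|>\lambda/16$.

The function $f$ equals $0$ on $U$, equals $\lambda/4$ on $U'$, and is at least $1/8$ at all other sites. So some $\ell_0\in U$ has $y_{\ell_0}\le\lambda/16$. Also, at least $N/6$ indices $\ell\in U'$ have $3\lambda/16\le y_\ell\le5\lambda/16$. For each of them, the constraint $(\ell,\ell_0)$ forces $|\xi_\ell|\ge1/8$.

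Let $B=\{\ell:y_\ell\le\lambda/2\}$. Replacing $(y_\ell,\xi_\ell)$ by $(\lambda/2,0)$ for all $\ell\in B$ preserves feasibility. The first-order optimality condition for (3) therefore gives
$$\frac{\lambda^2}{384}\le\frac\gamma N\sum_{\ell\in B}|\xi_\ell|^2\le\frac1N\sum_{\ell\in B}(y_\ell-\bar y_\ell)\Big(\frac\lambda2-y_\ell\Big).\tag{21}$$

For $\ell\in B\cap(U\cup U')$, the last summand is $e_\ell(\lambda/2-f(x_\ell)-e_\ell)\le\lambda|e_\ell|/2$. For any other $\ell\in B$ we have $e_\ell\le-1/9$, $y_\ell-\bar y_\ell\le1$ and $0\le\lambda/2-y_\ell\le|e_\ell|$. The summand is then at most $9e_\ell^2$.

So the right side of (21) is at most $\lambda\|e\|/2+9\|e\|^2<\lambda^2/3000$, a contradiction. The last claim follows from $y^k\to y_\gamma^*$. ∎

*Proof of Theorem 3.* List the sources first and the sinks last. There are at most $N/12$ of each, and $\bar N\le N/2$, so all sources are good.

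In a uniformly random order, a given source fails to be good with probability at most $R\bar N/N\le\bar N/(12M)$. By Markov's inequality, at least $7/8$ of the sources are good with probability at least $1-\bar N/M$. Lemmas 5 and 6, together with $M\ge c_n'M_0$, now prove both claims for the instance with repeated locations.

It remains to separate the locations, which we do by perturbing only the coordinate $u$. Let $\zeta>0$ be small. Since $R$ is even, each group of sinks can be split into two halves, centered at distance $\zeta$ on either side of its site. Then spread each group or half-group about its center, using distinct offsets of size at most $\zeta^2$ that sum to zero. Define $\bar y$ by the same formulas at the new locations. Each observation still belongs to its original site.

Each nonzero row of $\Theta^*$ or $\Theta'$ sends its mass to two groups or half-groups on opposite sides of it, uniformly within each. Shift mass between the two so that the barycenter is again the location of the row. The amount shifted is linear in the offset. Hence all row and column sums are unchanged, and the entries change by $O(\zeta)$.

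It follows that the images of both arrays under $A_1^*$ and $A_2^*$ are unchanged. The function $f$ is still affine along each chain, and $q$ is affine in $u$ near each site. Therefore $y^*=f$, Lemma 4(a) and the bounds on $\bar g_\gamma$ remain exactly valid.

The norms in Lemma 4(c), the bound in Lemma 4(b), and the distances and values of $f$ used in Lemma 6 change by $O(\zeta)$, uniformly in $\gamma$. The strict inequality $\|\Theta'\|^2<M/2$ and the margins $1920<2000$ and $384<3000$ absorb these changes when $\zeta$ is small. ∎

**Remark 2.** For fixed $N\ge72$, and even for $n=1$, Theorem 3 shows that the order $1/\epsilon$ obtained in [1] cannot be improved uniformly over normalized instances. In this regime the hard instances even have optimal multipliers that stay bounded as $\epsilon\to0$. There is no conflict with the linear rates of [4], because our locations depend on $\epsilon$.

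## 3 Related Methods

### 3.1 Dual Gradient Ascent

Projected gradient ascent, with which [1] compares P-APG, is (5) with $\tilde\theta^{k+1}=\theta^k$.

**Corollary 1.** *For normalized instances with $N\ge72$ and $\epsilon\le\epsilon_n$, the worst-case value of $\inf_{\gamma\in(0,1]}T(\epsilon,\gamma)$ for projected gradient ascent is of order $\epsilon^{-2}\min\{N,\epsilon^{-n/2}\}$. The constants depend only on $n$.*

*Proof.* By (12), $g_\gamma(\theta^k)$ is nondecreasing. Summing (12) then gives (13) and (14) with $\rho_k=k/L_\gamma\in[\gamma k/6,\gamma k/2]$. Thus Lemma 2 holds with $k^2$ replaced by $k$. The proofs of Theorems 2 and 3 use no other property of the iteration. ∎

### 3.2 Restarts and Continuation on Random Data

Consider any scheme that starts from $\theta^{-1}=\theta^0=0$ and iterates
$$\tilde\theta^k=\theta^{k-1}+\beta_k(\theta^{k-1}-\theta^{k-2}),\qquad\theta^k=\big(\tilde\theta^k+L_{\gamma_k}^{-1}\nabla g_{\gamma_k}(\tilde\theta^k)\big)_+ ,\tag{22}$$
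with output $(y^k,\xi^k)=\eta_{\gamma_k}(\theta^k)$. Here $\beta_k\in[0,1]$ and $1\ge\gamma_1\ge\gamma_2\ge\dots>0$. The number $\gamma_1$ is fixed, and the other parameters may be any measurable functions of the data. This covers P-APG, its restarted versions, and the continuation method of [1] started at $\gamma_1\le1$.

**Lemma 7.** *Every scheme (22) satisfies $\|\theta^k\|^2\le\gamma_1k^2\|\bar y\|^2/2$.*

*Proof.* We adapt the usual energy argument for inertial methods. Put $\Phi_\gamma=\frac12\|\bar y\|^2-g_\gamma$. Replacing $\eta$ by $\eta/\gamma$ in the cone $Q$ gives
$$\gamma\Phi_\gamma(\theta)=\max_{\eta\in Q}\Big\{\langle\bar y,y\rangle+\langle\theta,C\eta\rangle-\frac1{2\gamma}\|y\|^2-\frac12\|\xi\|^2\Big\}.$$
This is nonnegative and nondecreasing in $\gamma$.

Set $\gamma_0=\gamma_1$. Then (12) with $\theta=\theta^{k-1}$ shows that
$$H_k=\frac{2\gamma_k}{\|C\|^2}\Phi_{\gamma_k}(\theta^k)+\|\theta^k-\theta^{k-1}\|^2$$
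is nonincreasing. By (6) and $g_{\gamma_1}(0)\ge0$, we have $H_0\le\gamma_1\|\bar y\|^2/2$. This bounds the squared length of every step. ∎

**Theorem 4.** *In model (1), let the $x_\ell$ be uniform on the unit ball and the $\varepsilon_\ell$ be standard normal, all independent. Let $|f_0|\le1$ on the ball, and let the blocks be as in Assumption 1. Then every scheme (22) satisfies, for all $k\ge1$,*
$$\mathbb E\big[\|y^k-f_0\|+\gamma_k\|\xi^k\|\big]\ge\tfrac18\big(100(\bar N+\gamma_1k^2)\big)^{-2/n}.\tag{23}$$
*Suppose in addition that $\mathbb E\|y^k-f_0\|^2\le\epsilon$, and that almost surely $\gamma_k\le\epsilon$ and $g_{\gamma_k}(\theta^k)\ge-1$. Then*
$$\bar N+\gamma_1k^2\ge\tfrac1{100}(576\,\epsilon)^{-n/4}.$$

The condition $g_{\gamma_k}(\theta^k)\ge-1$ holds whenever the dual suboptimality is at most $1$. It is automatic if $\gamma_k$ is constant, because $H_k\le H_0$.

*Proof.* Define $s\in(0,1)$ by $s^{-n}=100(\bar N+\gamma_1k^2)$. Two given locations are within distance $s$ of each other with probability at most $s^n$.

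Let $S$ be the set of indices $\ell$ such that $\varepsilon_\ell>0$ and no other location in the block of $\ell$ is within distance $s$ of $x_\ell$. Put $X=\frac1N\sum_{\ell\in S}\varepsilon_\ell$. Then
$$\mathbb EX\ge\frac{1-\bar Ns^n}{\sqrt{2\pi}}>0.39.$$

Let $\Theta$ be a completion of $\theta^k$ for the parameter $\gamma_k$. Let $W$ consist of the pairs in $S\times S^c$ at distance at most $s$. These are cross pairs. By Cauchy–Schwarz, Lemma 7 and $\mathbb E\|\bar y\|^2\le2$,
$$\mathbb E\,\Theta(W)\le\big(\mathbb E\|\theta^k\|^2\big)^{1/2}\big(\mathbb E|W|/N^2\big)^{1/2}\le(\gamma_1k^2s^n)^{1/2}\le0.1.$$

Put $E=\|y^k-f_0\|$ and $\varphi(x)=|x|^2/2$, so that $(A\eta_\varphi)_{\ell\ell'}=|x_\ell-x_{\ell'}|^2/2$. By (9) and (7),
$$\begin{aligned}\frac{s^2}2\big(X-E-\Theta(W)\big)&\le\langle\Theta,A\eta_\varphi\rangle=\langle y^k-\bar y,\varphi\rangle+\gamma_k\langle\xi^k,\nabla\varphi\rangle\\&\le\frac E2-\langle\varepsilon,\varphi\rangle+\gamma_k\|\xi^k\|.\end{aligned}$$
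Hence $E+\gamma_k\|\xi^k\|\ge\frac{s^2}2(X-\Theta(W))+\langle\varepsilon,\varphi\rangle$. The last term has mean zero, so taking expectations proves (23).

Under the additional hypotheses, (8) with $\eta'=0$ gives $\gamma_k\|\xi^k\|^2\le\|\bar y\|^2+2$. Thus $\mathbb E[\gamma_k\|\xi^k\|]\le2\sqrt\epsilon$, and the left side of (23) is at most $3\sqrt\epsilon$. Rearranging gives the second claim. ∎

## 4 Conclusion

On normalized instances, constant-step P-APG has worst-case complexity of order $\epsilon^{-1}\min\{\sqrt N,\epsilon^{-n/4}\}$. The dependence on the spacing of the locations in [1] can therefore be removed, while the factor $1/\epsilon$ cannot. The best bound that is independent of $N$ is of order $\epsilon^{-1-n/4}$. On the random data of Theorem 4, restarts and continuation still leave either the block size or the iteration count exponential in $n$ at a fixed small accuracy.

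Our lower bounds do not cover the adaptive step sizes used in some experiments of [1], or blocks chosen from the geometry of the data. The exact worst-case exponent for continuation also remains open.

## References

1. N. S. Aybat, Z. Wang. A parallelizable dual smoothing method for large scale convex regression problems. arXiv:1608.02227 (2016).
2. G. Balázs, A. György, C. Szepesvári. Near-optimal max-affine estimators for convex regression. AISTATS (2015).
3. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009).
4. W. Chen, R. Mazumder. Subgradient regularized multivariate convex regression at scale. arXiv:2005.11588.
5. L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. Open J. Math. Optim. 3 (2022).
6. S. Eckstein, M. Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391.
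7. C. Hildreth. Point estimates of ordinates of concave functions. J. Amer. Statist. Assoc. 49 (1954).
8. G. Kur, F. Gao, A. Guntuboyina, B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. Ann. Statist. 52 (2024).
9. E. Lim, P. W. Glynn. Consistency of multidimensional convex regression. Oper. Res. 60 (2012).
10. M. Lin, D. Sun, K.-C. Toh. An augmented Lagrangian method with constraint generation for shape-constrained convex regression problems. Math. Program. Comput. 14 (2022).
11. R. Mazumder, A. Choudhury, G. Iyengar, B. Sen. A computational framework for multivariate convex regression and its variants. J. Amer. Statist. Assoc. 114 (2019).
12. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29 (1962).
13. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185 (2021).
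14. E. Seijo, B. Sen. Nonparametric least squares estimation of a multivariate convex regression function. Ann. Statist. 39 (2011).
15. A. Senapati, J. Blanchet. Convex regression at scale: geometry-preserving constraint sparsification. arXiv:2611.01744 (2026).
16. A. Siahkamari, D. A. E. Acar, C. Liao, K. Geyer, V. Saligrama, B. Kulis. Faster algorithms for learning convex functions. ICML (2022).
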